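\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\bf Learning and Optimization with Hidden Seasonal Patterns:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-armed bandit (MAB) with horizon $T$ and $K$ arms whose mean rewards have unknown periods $T_1,\dots,T_K$. Let $d=\sum_kT_k$. Regret $\tilde O(\sqrt{Td})$ is known to be attainable when every seasonal pattern is strong enough to be identified from a short initial sample. We determine the optimal regret with no condition on signal strength. The rate $\sqrt{Td}$ is optimal when the periods are known, but it is unattainable when they are not: the minimax regret is then
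\[
\sqrt{Td}+\sqrt{TK}\,d^{1/3}.
\]
More generally, we find the minimax regret under arbitrary bounds on the sorted periods. A policy that knows nothing about the periods stays within a factor $K^{1/3}$ of $\sqrt{Td}$ on all instances, and no policy does better. These results are tight up to $K^{o(1)}$ and logarithmic factors. They hold for periods up to $\sqrt{T/K}$ once $T$ exceeds a fixed power of $K$. Our policy never commits to an estimated period, and its analysis rests on a sieve inequality for ordered lists of residue classes.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A retailer with a large catalog may know that some products are seasonal without knowing which ones, or how long their cycles are. A product that sells poorly on average can still be the best one to display on a few days of its cycle. To find those days, the decision-maker (DM) has to keep experimenting with all the products that look inferior.

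\citet{CWW} model this situation as an MAB in which arm $k$ has an unknown period $T_k$. Their policy estimates the periods by Fourier analysis and then learns the $d=\sum_kT_k$ phase means, with regret $\tilde O(\sqrt{Td})$. They conclude that ignorance of the periods is essentially free. They also prove a lower bound $\Omega(\sqrt{T\max_kT_k})$, and leave open both the exact rate and the design of a policy that learns periods and rewards together.

Their upper bound requires every nonzero Fourier coefficient of the means to be at least of order $(T/K)^{-1/4}$. The differences in means that govern minimax regret scale as $T^{-1/2}$, so this condition removes the hard instances, including those in their own lower bound. We ask what unknown periods cost when the seasonal patterns are arbitrary.

\subsection{Novelty and Contribution}
\noindent\textbf{Formulation.} We keep the model of \citet{CWW}, drop the spectral condition, and extend the range of periods from $(T/K)^{1/4}/2$ to $\sqrt{T/K}$. We add one requirement, that the horizon be polynomially large in $K$ (Assumption~\ref{a:period}).

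\medskip\noindent\textbf{Algorithm.} Our policy learns periods and rewards together. Short periods are handled all at once, by tracking every residue class with a small modulus. Long periods are handled by a test that detects a squared misfit of order $\sqrt{T_k}$, well below the order $T_k$ of the estimation error. A few randomly chosen arms are sampled more heavily, and they reveal when the overall level of exploration is too low.

\medskip\noindent\textbf{Analysis.} We omit $K^{o(1)}$ and logarithmic factors in this summary.
\begin{itemize}
\item For every vector of known periods, the regret is $\Omega(\sqrt{Td})$. This closes the gap left by \citet{CWW}, whatever the arithmetic relations among the periods.
\item Our main result is the minimax regret for unknown periods. If the sorted periods are bounded by $P_1\ge\dots\ge P_K$, it is
\begin{equation}\label{eq:rate}
\sqrt{T\textstyle\sum_iP_i}+\sqrt{TK}\min_{1\le b\le K}\Big(b+\frac1b\sum_{i\le b}\sqrt{P_i}\Big).
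\end{equation}
If only their sum is bounded by $d$, it is $\sqrt{Td}+\sqrt{TK}\,d^{1/3}$. So unknown periods are free when $d\ge K^3$, and have a polynomial price below that threshold.
\item With no prior information, the best ratio to $\sqrt{Td}$ that can be guaranteed is $K^{1/3}$. In particular, for fixed $K$ the regret $\tilde O(\sqrt{Td})$ needs no spectral condition.
\end{itemize}
The exponent has a simple heuristic explanation. Suppose that $j$ arms have period about $P$, and each is best by a margin $\Delta$ on a fraction $1/j$ of its phases. Telling such an arm from a constant one takes $\min\{j\sqrt P,P\}/\Delta^2$ pulls. The DM either pays this for all $K$ arms, at a cost $\Delta$ per pull, or loses $T\Delta$. Subject to $jP=d$, the minimum is largest at $P=d^{2/3}$.

\subsection{Literature Review}
The closest work is \citet{CWW}. \citet{Thaker} also estimate the periods first, using Ramanujan periodicity transforms. \citet{Oh} compete with action sequences of period at most a known $P$, with regret $\tilde O(\sqrt{KPT})$. In our model the period of the optimal action sequence can be the least common multiple of all the $T_k$. \citet{Levy} study abrupt changes whose frequency differs across known groups of arms.

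Our problem can also be viewed as model selection for contextual bandits, with a separate model for each arm. When $d$ is known, inverse gap weighting \citep{AL,FR} with an online regression oracle gives $\tilde O(\sqrt{KTd})$. \citet{FKL} exploit the fact that testing a linear model is cheaper than estimating it, and \citet{MZ} prove trade-offs between the regrets on simple and complex classes. These results do not determine how the complexities of different arms combine.

We borrow several tools. Our test is a form of phase dispersion minimization \citep{Stell}, and its square-root threshold is classical \citep{BHL}. We also use specialists \citep{FSSW}, halving \citep{Lit}, inverse gap weighting, the equilibrium potential of \citet{BMW}, and precision sampling \citep{AKO}. Lemma~\ref{l:sieve} is an arithmetic counterpart of the decision list compression theorem of \citet{LWZ}, and the last step of its proof follows their random restriction idea. The added difficulty is that an interval of integers is not a product space.

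\smallskip\noindent\textbf{Paper Outline.} Section~\ref{s:model} states the model and Section~\ref{s:policy} the policy. Sections~\ref{s:upper} and~\ref{s:lower} give the upper and lower bounds. Proofs not given there are in Appendix~\ref{s:proofs}.

\section{Problem Formulation}\label{s:model}
Write $[n]=\{1,\dots,n\}$. There are $K\ge2$ arms. At epoch $t\in[T]$ a possibly randomized policy $\pi$ pulls an arm $\pi_t$ and observes $Y_t=\mu_{\pi_t,t}+\epsilon_t$. The sequence $\mu_{k,t}$ has minimum period $T_k$. The DM knows only $K$ and $T$. With $\mu_t^*=\max_k\mu_{k,t}$, the regret is $R_T^\pi=\sum_t(\mu_t^*-\mu_{\pi_t,t})$.

\begin{assumption}\label{a:mean}
All means lie in $[0,1]$.
\end{assumption}
\begin{assumption}
The $\epsilon_t$ are independent, and $\E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}
\begin{assumption}\label{a:period}
We have $T\ge2K^{30}$, and $T_k\le\bar T:=\lfloor\sqrt{T/K}\rfloor$ for all $k$.
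\end{assumption}
Any known sub-Gaussian parameter reduces to this case by scaling. The noise variances may be unknown and may vary with $t$. The exponent $30$ comes from Lemma~\ref{l:sieve} and is not optimized.

Let $T_{(1)}\ge\dots\ge T_{(K)}$ be the sorted periods. A \emph{class} is a residue class of integers. The letter $c$ denotes positive absolute constants that may change from line to line, and $x\lesssim y$ means $x\le c(\log T)^cy$. We fix $\ell=\lceil c_0\log T\rceil$ for a sufficiently large absolute constant $c_0$. Let $D_Q$ be the largest number of divisors of an integer in $[Q]$. By the classical divisor bound,
\[
\Lambda:=D_{K^2}^{\,7}=K^{o(1)}.
\]

\section{The Proposed Learning Policy}\label{s:policy}
The policy has one parameter $b_0\in[K]$ and runs in \emph{stages}. Each stage has a \emph{level} $b$, starting with $b_0$. When a stage raises an alarm, its data are discarded and a stage of level $\min\{2b,K\}$ begins. We describe one stage, and put
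\[
Q=b^2\le\bar T,\qquad \eta=b\sqrt{K/T},\qquad J=\ell^2.
\]

\subsection{Testing a Period}
The observations of each arm are split into a \emph{training set}, $J$ \emph{validation folds} and one \emph{scouting fold}. The stage opens with a warm-up that gives each fold of each arm $2\bar T$ consecutive pulls. The training sets start empty. For a vector $y$ indexed by the epochs of a fold, and for $q\le\bar T$, let
\[
S_q(y)=\sum_{C\bmod q}\frac{n_C}{n_C-1}\sum_{t\in C\cap\text{fold}}(y_t-\bar y_C)^2,
\]
where $n_C\ge2$ and $\bar y_C$ are the number and the average of the entries in class $C$. We say that $q$ \emph{passes} on the fold if the observed rewards satisfy
\[
S_q(Y)\le S_r(Y)+\ell(\sqrt q+\sqrt r)\qquad\text{for all }r\le\bar T.
\]
The factor $n_C/(n_C-1)$ makes the unknown noise variances cancel in this comparison.

\subsection{Estimating the Mean Rewards}
\textbf{An Optimistic Estimate.} Each arm keeps a list of candidate periods, taken from one of the blocks $[2^i,2^{i+1})\cap[\bar T]$. It starts in \emph{round} $1$ with the block $\{1\}$. Before each epoch, an arm in round $j$ tests its list on validation fold $j$. If more than a quarter of the list fails, those candidates are deleted and round $j+1$ begins. An empty list is replaced by the next block. This is repeated until at least three quarters of the list pass. Each block lasts $O(\log T)$ rounds, so $J$ folds suffice.

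Suppose that arm $k$ has $n$ training rewards, with average $\bar Y$, in the class of $t$ modulo $q$. Let $z^q_{k,t}$ be $\bar Y+\sqrt{\ell/n}$ clipped to $[0,1]$, or $1$ if $n=0$. The optimistic estimate $z_{k,t}$ is a median of $z^q_{k,t}$ over the list. If the blocks have run out, $z_{k,t}=1$.

\medskip\noindent\textbf{A Forecast.} Each arm has a \emph{specialist} $(C,v,i)$ for every class $C$ of modulus at most $\bar T$, value $v\in\{0,1/T,\dots,1\}$ and type $i\in\{1,2\}$. Its weight $W$ starts at $1$. Let $\sum_i$ denote the sum over the specialists of arm $k$ that have type $i$ and $t\in C$. For $x\in[0,1]$ define
\begin{equation}\label{eq:forecast}
u_{k,t}(x)=\frac{x\sum_1Wv+K^{-1}\sum_2Wv}{x\sum_1W+K^{-1}\sum_2W},\qquad U_{k,t}(x)=\max\{u_{k,t}(x),z_{k,t}\}.
\end{equation}
Let $g_t$ maximize $\sum_k\int_0^{g_k}U_{k,t}(x)\,dx$ over probability vectors $g$. Put $u_{k,t}=u_{k,t}(g_{k,t})$, $U_{k,t}=U_{k,t}(g_{k,t})$ and $m_t=\max_kU_{k,t}$. The first-order optimality conditions give
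\begin{equation}\label{eq:equil}
g_{k,t}>0\ \Longrightarrow\ U_{k,t}=m_t.
\end{equation}
When arm $k$ receives a training reward of type $i$ at epoch $t$, its specialists $(C,v,i)$ with $t\in C$ are updated by
\begin{equation}\label{eq:update}
W\gets W\exp\big(\tfrac16[(Y_t-u_{k,t})^2-(Y_t-v)^2]\big).
\end{equation}

\subsection{Exploration and Exploitation}
From now on, sums over epochs range over the stage after its warm-up. We define exploration weights $w_{k,t}$ recursively. A pair $(C,v)$, with $C$ of modulus at most $Q$ and $v\in[0,1]$, is \emph{open} for arm $k$ at epoch $t$ if
\[
\sum_{s\in C,\ s<t}w_{k,s}(u_{k,s}-v)^2\le K\ell^4.
\]
Arm $k$ is \emph{boosted} at $t$ if some open pair has $t\in C$ and $v\ge(m_t+u_{k,t})/2$. We set $w_{k,t}=1$ for a boosted arm, and $w_{k,t}=\eta/(\eta+m_t-U_{k,t})$ otherwise. By \eqref{eq:equil}, $w_{k,t}=1$ whenever $g_{k,t}>0$.

\begin{algorithm}[ht]
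\caption{a stage of level $b$}
\begin{algorithmic}[1]
\State Run the warm-up. Draw a uniform permutation $\sigma$ of $[K]$, and let $H=\sum_{k\le K}1/k$.
\For{each subsequent epoch $t$}
\State Update the lists and compute $g_t$ and $w_t$. Draw a type $i$ uniformly from $\{1,2,3\}$.
\State Nominate arm $k$ with probability $g_{k,t}$, $1/K$ or $1/(H\sigma(k))$, for $i=1,2,3$ respectively.
\State With probability $w_{k,t}$, pull $k$. Otherwise pull an arm drawn from $g_t$ and discard its reward.
\State If the reward is kept and $i\le2$, assign it uniformly to one of the $J+1$ sets formed by the training set and the validation folds of $k$. If it is a training reward, apply \eqref{eq:update}.
\State If the reward is kept and $i=3$, add it to the scouting fold of $k$.
\State Raise an alarm if $b<K$ and, for some arm $k'$ with $\sigma(k')\le K/b$, no $q\le Q$ passes on its scouting fold.
\EndFor
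\end{algorithmic}
\end{algorithm}

\section{Upper Bound for the Regret}\label{s:upper}
\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:mean}--\ref{a:period}, the policy with parameter $b_0\in[K]$ satisfies
\[
\E[R_T^\pi]\lesssim\sqrt{Td}+\Lambda\sqrt{TK}\,\Phi_{b_0},\qquad\text{where }\ \Phi_b=b+\frac1b\sum_{i\le b}\sqrt{T_{(i)}}.
\]
\end{theorem}
The bound holds for all periods simultaneously. For example, $b_0=1$ gives $\tilde O(\Lambda\sqrt{TK\max_kT_k})$, and $b_0=K$ gives $\tilde O(\Lambda\sqrt{T(d+K^3)})$.

We analyze one stage, conditional on the history before it. We extend the stage to epoch $T$ by recording alarms and ignoring them. In the extended stage neither $\sigma$ nor the scouting folds affect $g,w,u,z$, so \emph{these four processes are independent of $\sigma$}. Let
\[
p_{k,t}=g_{k,t}+w_{k,t}/K,\qquad\beta=1/(3J+3).
\]
Epoch $t$ joins the training set of arm $k$ with conditional probability $\beta p_{k,t}$, and the same is true of each validation fold. ``With high probability'' means with probability at least $1-T^{-2}$.

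\subsection{Accuracy of the Estimates}
A period that passes need not be correct. It does, however, explain the means at the epochs that have mattered so far.

\begin{lemma}\label{l:test}
With high probability, the following holds for every test run on a fold of an arm $k$, where $\tau$ is the last epoch before the test. The period $T_k$ passes. If $q$ passes, then some $q$-periodic $f$ with values in $[0,1]$ satisfies
\begin{align*}
\sum_{\text{\rm training }t\le\tau}(\mu_{k,t}-f_t)^2&\lesssim\sqrt q+\sqrt{T_k}&&\text{for a validation fold},\\
\sum_{t\le\tau}w_{k,t}(\mu_{k,t}-f_t)^2&\lesssim\sigma(k)\big(\sqrt q+\sqrt{T_k}\big)&&\text{for the scouting fold}.
\end{align*}
\end{lemma}

As a result, the optimistic estimate errs much less from below than from above.

\begin{lemma}\label{l:opt}
With high probability, for every arm $k$,
\[
\sum_tp_{k,t}(\mu_{k,t}-z_{k,t})_+^2\lesssim\sqrt{T_k},\qquad\sum_tp_{k,t}(z_{k,t}-\mu_{k,t})_+^2\lesssim T_k.
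\]
\end{lemma}

The forecast is accurate on each class where the mean is nearly constant. Because of \eqref{eq:equil}, this holds separately under the exploitation and exploration weights.

\begin{lemma}\label{l:spec}
With high probability, for all arms $k$, classes $C$ of modulus at most $\bar T$, values $v\in[0,1]$ and epochs $\tau$, and for both $a_t=g_{k,t}$ and $a_t=w_{k,t}/K$,
\[
\sum_{t\in C,\ t\le\tau}a_t(u_{k,t}-v)^2\le32\sum_{t\in C,\ t\le\tau}a_t(\mu_{k,t}-v)^2+\ell^4/2.
\]
\end{lemma}

\subsection{From Estimates to Regret}
There are about $Q^2/2$ classes of modulus at most $Q$, too many to pay for one at a time. The next lemma shows that any ordered list of them behaves like the $Q$ classes of a single modulus. The Cauchy--Schwarz inequality alone would give $Q\sqrt T$.

\begin{lemma}\label{l:sieve}
Let $T\ge2Q^{15}$, and let $C_1,C_2,\dots$ be classes with moduli $q_i\le Q$. Put $A_i=([T]\cap C_i)\setminus\bigcup_{j<i}C_j$. Then
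\[
\sum_i\sqrt{|A_i|}\le c\,D_Q^7\log(2Q)\sqrt{QT}.
\]
\end{lemma}

We use it twice. Ordering the classes by time bounds the cost of exploration, and ordering them by value bounds the reward that the policy overlooks. Define the \emph{misfit}
\[
e_k(\tau)=\min_f\sum_{t\le\tau}w_{k,t}(\mu_{k,t}-f_t)^2,
\]
where $f$ ranges over the $[0,1]$-valued sequences of period at most $Q$.

\begin{lemma}\label{l:cost}
For every arm $k$, $\sum_tw_{k,t}(m_t-U_{k,t})\lesssim\Lambda b\sqrt{TK}$.
\end{lemma}

\begin{lemma}\label{l:under}
On the events of Lemmas~\ref{l:opt} and~\ref{l:spec}, for all $\tau$,
\[
\sum_{t\le\tau}(\mu_t^*-m_t)_+\lesssim\Lambda b\sqrt{TK}+\frac1\eta\sum_k\min\{e_k(\tau),K\sqrt{T_k}\}.
\]
\end{lemma}

The alarm prevents the last sum from accumulating over many arms.

\begin{lemma}\label{l:scout}
With high probability, every epoch $\tau$ without an alarm satisfies
\[
\sum_k\min\{e_k(\tau),K\sqrt{T_k}\}\lesssim K\sum_{i\le b}\sqrt{T_{(i)}}.
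\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Consider a stage of level $b$. Its warm-up costs at most $2\bar TK(J+1)\lesssim\sqrt{TK}$, and the failure events of the lemmas contribute $O(1)$ in expectation. The regret of a later epoch is at most $(\mu^*_t-m_t)_++(m_t-\mu_{\pi_t,t})_+$.

Apply Lemmas~\ref{l:under} and~\ref{l:scout} at the epoch just before the stage ends. They show that the first terms sum to $\lesssim\Lambda\sqrt{TK}\,\Phi_b$.

We sum the second terms over the extended stage. Arm $k$ is pulled with conditional probability at most $p_{k,t}+w_{k,t}/(H\sigma(k))$. We have $\E[1/(H\sigma(k))]=1/K$, and $\sigma$ is independent of $w$ and $m$. By \eqref{eq:equil}, the expected sum is therefore at most
\[
2\,\E\sum_{t,k}p_{k,t}(m_t-\mu_{k,t})_+\le\frac2K\,\E\sum_{t,k}w_{k,t}(m_t-U_{k,t})+2\,\E\sum_{t,k}p_{k,t}(U_{k,t}-\mu_{k,t})_+.
\]
Lemma~\ref{l:cost} bounds the first part. For the second, apply Lemma~\ref{l:spec} to each class modulo $T_k$, with $v$ its true mean. Together with Lemma~\ref{l:opt}, this gives $\sum_{t,k}p_{k,t}(U_{k,t}-\mu_{k,t})_+^2\lesssim d$. Since $\sum_{t,k}p_{k,t}\le2T$, the second part is $\lesssim\sqrt{Td}$. So the expected regret of the stage is $\lesssim\sqrt{Td}+\Lambda\sqrt{TK}\,\Phi_b$.

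There are $O(\log K)$ stages, and $\Phi_b-b$ is nonincreasing in $b$. It remains to show that $b'\,\PR(\text{level }b'\text{ is reached})=O(\Phi_{b_0})$ for each level $b'>b_0$. Let $b\ge b'/2$ be the preceding level. The claim is clear if $b\le\Phi_{b_0}$. Otherwise $b^2>T_{(b_0)}$, so fewer than $b_0$ arms have $T_k>b^2$. On the event of Lemma~\ref{l:test}, an alarm requires one of them to have $\sigma(k)\le K/b$. An alarm thus has probability at most $b_0/b+T^{-2}$, and the claim follows.
\end{proof}

\section{Lower Bound for the Regret}\label{s:lower}
In this section the noise is standard Gaussian. We first treat known periods.

\begin{theorem}\label{t:known}
Let $T_1,\dots,T_K$ be any periods with $d\le T$. Every policy, even one that knows them, has $\E[R_T^\pi]\ge c\sqrt{Td}$ on some instance with these periods.
\end{theorem}

We next hide seasonal arms among constant ones. Let $P,j,n$ be integers such that
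\begin{equation}\label{eq:cond}
P\ge2,\qquad 1\le j\le\sqrt P,\qquad P\le n\le\frac T{16j},\qquad\text{and either }j=1\text{ or }n^5\ge P^2T^4.
\end{equation}
Put $\rho=1/(2j)$, $\delta=\big(j\sqrt P/(\ell^5n)\big)^{1/2}$ and $\Delta=\delta/4$. Arm $1$ has mean $1/2$, and a \emph{plain} arm has mean $1/2-\Delta$. A \emph{seasonal} arm independently draws a uniform prime $p\in(P/2,P]$ and independent Bernoulli$(\rho)$ variables $\zeta_C$ for the classes $C$ modulo $p$. Its mean on $C$ is
\[
1/2-\Delta+\delta(\zeta_C-\rho).
\]
This equals the plain mean in expectation, and is at least $1/2+\Delta$ when $\zeta_C=1$. Let $N_k$ be the number of pulls of arm $k$. Let $G_k$ be the number of epochs at which $k$ is the only arm with mean above $1/2$. Then
\begin{equation}\label{eq:two}
R_T^\pi\ge\Delta\sum_{k\text{ plain}}N_k\qquad\text{and}\qquad R_T^\pi\ge\Delta\sum_{k\text{ seasonal}}(G_k-N_k)_+.
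\end{equation}

\begin{lemma}\label{l:hide}
Assume \eqref{eq:cond} and fix $k\ge2$. Among the arms other than $1$ and $k$, let a random set of at most $j-1$ be seasonal and the rest plain. Let $\E_0$ and $\E_1$ refer to arm $k$ being plain and seasonal, respectively. If $\E_0N_k\le n/1000$, then $\E_1(G_k-N_k)_+\ge cT/j$.
\end{lemma}

By this lemma, one of the two bounds in \eqref{eq:two} must be large.

\begin{theorem}\label{t:unknown}
Let $T\ge2K^{30}$.
\begin{enumerate}
\item[(i)] Let $2\le P\le K^2$ and $1\le j\le\min\{\sqrt P,K-1\}$. Every policy has $\E[R_T^\pi]\gtrsim\sqrt{TKj\sqrt P}$ on some instance with at most $j$ nonconstant arms, each of period at most $P$.
\item[(ii)] Let $2\le P\le\bar T$ and $b\ge1$. If a policy has $\E[R_T^\pi]\le b\sqrt{TK}$ on all stationary instances, then $\E[R_T^\pi]\gtrsim\sqrt{TKP}/b$ on some instance with at most one nonconstant arm, of period at most $P$.
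\end{enumerate}
\end{theorem}

On stationary instances $\Phi_b=b+1$, and on the instances of part (ii) $\Phi_b\le b+1+\sqrt P/b$. So the trade-off that $b_0$ controls in Theorem~\ref{t:upper} is unavoidable. Combining the bounds gives our main conclusions.

\begin{corollary}\label{c:main}
Under Assumptions~\ref{a:mean}--\ref{a:period}, the following hold up to a factor $c\Lambda(\log T)^c$.
\begin{enumerate}
\item[(a)] For integers $\bar T\ge P_1\ge\dots\ge P_K\ge1$, the minimax regret over the instances with $T_{(i)}\le P_i$ for all $i$ is \eqref{eq:rate}.
\item[(b)] For an integer $2K\le d\le\bar T$, the minimax regret over the instances with $\sum_kT_k\le d$ is $\sqrt{Td}+\sqrt{TK}\,d^{1/3}$.
\item[(c)] $\inf_\pi\sup\E[R_T^\pi]/\sqrt{T\sum_kT_k}$, with the supremum over all instances, is $K^{1/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The upper bound is Theorem~\ref{t:upper}. For the lower bound, let $d=\sum_iP_i$, and let $h=j\sqrt{P_j}$ be largest among the indices with $j\le\sqrt{P_j}$. If $P_j=1$ or $P_j>K^2$, then $Kh\le d$. Otherwise Theorem~\ref{t:unknown}(i) applies with $\min\{j,K-1\}$ arms. With Theorem~\ref{t:known}, the minimax regret is $\gtrsim\sqrt{Td}+\sqrt{TKh}$ in both cases.

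Now evaluate \eqref{eq:rate} at $b=\min\{K,\lceil\sqrt h\rceil\}$. If $b=K$, then $b^{-1}\sum_{i\le b}\sqrt{P_i}\le\sqrt{d/K}$. Otherwise we use $\sqrt{P_i}\le\max\{i,h/i\}$, which bounds this average by $b+(h/b)(1+\log K)\lesssim\sqrt h$.

(b) The Cauchy--Schwarz inequality gives $\Phi_b\le b+\sqrt{d/b}$, and we take $b_0=\min\{K,\lceil d^{1/3}\rceil\}$. Theorem~\ref{t:known} gives the lower bound $\sqrt{Td}$, which suffices if $d\ge K^3$. If $d<K^3$, apply Theorem~\ref{t:unknown}(i) with $j=\lfloor(d/2)^{1/3}\rfloor$ and $P=\lfloor(d/2)^{2/3}\rfloor+1$. The periods then sum to at most $K+j(P-1)\le d$.

(c) For the upper bound take $b_0=\lceil K^{1/3}\rceil$, and use $\Phi_b\le b+\sqrt{d/b}$ and $d\ge K$. For the lower bound use (b) with $d=2K$.
\end{proof}

\section{Conclusion}
Without a signal-strength condition, unknown periods raise the minimax regret from $\sqrt{Td}$ to $\sqrt{Td}+\sqrt{TK}\,d^{1/3}$. When $d<K^3$, the hardest instances hide about $d^{1/3}$ arms of period about $d^{2/3}$ among constant ones. Several questions remain.
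\begin{itemize}
\item We do not know how far $T\ge2K^{30}$ can be relaxed, or whether $\Lambda$ is needed in Corollary~\ref{c:main}(b).
\item We found the optimal rate for each profile of periods and the optimal uniform ratio. We have not described all the guarantees that one policy can meet simultaneously.
\item Our policy is designed to establish the rate. Its logarithmic factors are large, and we have not studied its running time.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{AL} N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Andoni et al.(2011)]{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem[Baraud et al.(2003)]{BHL} Y. Baraud, S. Huet and B. Laurent. Adaptive tests of linear hypotheses by model selection. \emph{Annals of Statistics} 31, 2003.
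\bibitem[Beckmann et al.(1956)]{BMW} M. Beckmann, C. B. McGuire and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem[Chen et al.(2020)]{CWW} N. Chen, C. Wang and L. Wang. Learning and optimization with seasonal patterns. arXiv:2005.08088, 2020. \emph{Operations Research}, doi:10.1287/opre.2023.0017.
\bibitem[Foster et al.(2019)]{FKL} D. J. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
\bibitem[Foster and Rakhlin(2020)]{FR} D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Freund et al.(1997)]{FSSW} Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem[Levy et al.(2026)]{Levy} O. Levy, N. Touitou and A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
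\bibitem[Littlestone(1988)]{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning} 2, 1988.
\bibitem[Lovett et al.(2020)]{LWZ} S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. \emph{STOC}, 2020.
\bibitem[Marinov and Zimmert(2021)]{MZ} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Montgomery and Vaughan(1973)]{MV} H. L. Montgomery and R. C. Vaughan. The large sieve. \emph{Mathematika} 20, 1973.
\bibitem[Oh et al.(2019)]{Oh} S. Oh, A. M. Appavoo and S. Gilbert. Periodic bandits and wireless network selection. \emph{ICALP}, 2019.
\bibitem[Rudelson and Vershynin(2013)]{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, 2013.
\bibitem[Stellingwerf(1978)]{Stell} R. F. Stellingwerf. Period determination using phase dispersion minimization. \emph{Astrophysical Journal} 224, 1978.
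\bibitem[Thaker et al.(2024)]{Thaker} P. Thaker et al. Non-stationary bandits with periodic behavior: harnessing Ramanujan periodicity transforms to conquer time-varying challenges. \emph{ICASSP}, 2024.
\end{thebibliography}

\appendix
\section{Table of Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$d,\ T_{(i)},\ \bar T$ & the sum of the periods, the $i$th largest period, and $\lfloor\sqrt{T/K}\rfloor$\\
$\ell,\ \Lambda$ & $\lceil c_0\log T\rceil$ and $D_{K^2}^7$\\
$b,\ Q,\ \eta$ & the level of a stage, $b^2$, and $b\sqrt{K/T}$\\
$z_{k,t},\ u_{k,t},\ U_{k,t}$ & the optimistic estimate, the forecast, and their maximum\\
$m_t$ & $\max_kU_{k,t}$\\
$g_{k,t},\ w_{k,t},\ p_{k,t}$ & the exploitation weight, the exploration weight, and $g_{k,t}+w_{k,t}/K$\\
$\sigma(k),\ e_k(\tau)$ & the random rank and the misfit of arm $k$\\
\bottomrule
\end{tabular}
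\end{center}

\section{Proofs of Main Results}\label{s:proofs}
\subsection{Proofs in Section~\ref{s:upper}}
We drop the index $k$ when the arm is fixed. Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Then $\exp\sum(X_t-2\bar X_t)$ and $\exp\sum(\bar X_t/2-X_t)$ are supermartingales. So with probability at least $1-2e^{-\ell/2}$, for all $\tau$,
\begin{equation}\label{eq:F}
\sum_{t\le\tau}X_t\le2\sum_{t\le\tau}\bar X_t+\ell\qquad\text{and}\qquad\sum_{t\le\tau}\bar X_t\le2\sum_{t\le\tau}X_t+\ell.
\end{equation}
We apply this and similar bounds to $T^{O(1)}$ sequences. A large $c_0$ covers all the union bounds.

\begin{proof}[\textbf{Proof of Lemma~\ref{l:test}}]
Without changing the law of the process, we may give each fold its own independent copy of the noise sequence. Fix a fold and consider the run in which it is never read. For a validation fold, this means that its round never ends. In that run, the epochs in the fold are independent of its noise. The run agrees with the actual one up to the last test on the fold. It therefore suffices to prove concentration of $S_q$ for a fixed set of epochs.

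Write $S_q(y)=y^\top My$. The matrix $M$ is positive semidefinite with unit diagonal. It satisfies $\|M-I\|\le1$ and $\|M-I\|_F^2=\sum_Cn_C/(n_C-1)\le2q$. We have
\[
S_q(Y)-\|\epsilon\|^2-S_q(\mu)=2\epsilon^\top M\mu+\epsilon^\top(M-I)\epsilon.
\]
The first term is sub-Gaussian with variance proxy $4\|M\mu\|^2\le8S_q(\mu)$. The second has mean zero. By the Hanson--Wright inequality \citep{RV}, its modulus exceeds $x$ with probability at most $2\exp(-c\min\{x^2/\|M-I\|_F^2,\,x/\|M-I\|\})$. Hence, with high probability, in every test and for all $q\le\bar T$,
\[
\big|S_q(Y)-\|\epsilon\|^2-S_q(\mu)\big|\le S_q(\mu)/2+\ell\sqrt q.
\]
Since $S_{T_k}(\mu)=0$, the period $T_k$ passes, and every passing $q$ has $S_q(\mu)\le4\ell(\sqrt q+\sqrt{T_k})$.

On each class modulo $q$, let $f$ be the average of $\mu$ over the fold. The sum of $(\mu_s-f_s)^2$ over the fold is at most $S_q(\mu)$. Let $\nu_t$ be the conditional probability that $t$ joins the fold. Let $t^-$ be the last epoch of the fold before $t$ in the same class, which exists because of the warm-up. Then
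\[
(\mu_t-f_t)^2\le2(\mu_t-\mu_{t^-})^2+2(\mu_{t^-}-f_{t^-})^2.
\]
The first square is predictable, so \eqref{eq:F} gives
\[
\sum_{t\le\tau}\nu_t(\mu_t-\mu_{t^-})^2\le2\sum_{t\le\tau\text{ in the fold}}(\mu_t-\mu_{t^-})^2+\ell\le8S_q(\mu)+\ell.
\]
For the second square, apply \eqref{eq:F} to the indicators of joining the fold, in each class and from each starting epoch. This gives $\sum_{t:t^-=s}\nu_t\le\ell+2$ for every $s$. Thus $\sum_{t\le\tau}\nu_t(\mu_t-f_t)^2\lesssim S_q(\mu)+1$.

For the scouting fold $\nu_t=w_t/(3H\sigma(k))$, which proves the claim. For a validation fold, $\nu_t$ is also the probability of joining the training set. By \eqref{eq:F}, the bounds for both squares remain valid, up to constants, with $\nu_t$ replaced by the training indicator.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:opt}}]
Fix $q$. Suppose that the class of $t$ holds $n\ge1$ earlier training epochs, and let $\bar\mu_t$ be the average of their means. With high probability $|\bar Y-\bar\mu_t|\le\sqrt{\ell/n}$ for all classes and all $n$, by the Azuma inequality for sub-Gaussian increments. Then
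\[
(\mu_t-z_t^q)_+\le|\mu_t-\bar\mu_t|,\qquad(z^q_t-\mu_t)_+\le|\mu_t-\bar\mu_t|+2\sqrt{\ell/n}.
\]
For $n=0$ the left sides are $0$ and at most $1$. Any numbers $x_i$ with running averages $\bar x_i$ satisfy $\sum_{i\ge2}\frac{i-1}i(x_i-\bar x_{i-1})^2=\min_x\sum_i(x_i-x)^2$. Apply this in each class. If $q$ passes just before epoch $\tau$, Lemma~\ref{l:test} gives
\begin{equation}\label{eq:cand}
\sum_{\text{training }t\le\tau}(\mu_t-z^q_t)_+^2\lesssim\sqrt q+\sqrt{T_k},\qquad\sum_{\text{training }t\le\tau}(z^q_t-\mu_t)_+^2\lesssim q+\sqrt{T_k}.
\end{equation}

Since $T_k$ is never deleted, the blocks do not run out and all candidates are below $2T_k$. Consider a round with list $\mathcal L$ and last epoch $\tau$. The set $\mathcal L'$ of candidates that pass just before $\tau$ contains at least three quarters of $\mathcal L$. So at every epoch of the round, at least $|\mathcal L|/4$ members of $\mathcal L'$ have $z_t^q\le z_t$, and
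\[
(\mu_t-z_t)_+^2\le\frac4{|\mathcal L|}\sum_{q\in\mathcal L'}(\mu_t-z^q_t)_+^2.
\]
The same argument applies to errors of the other sign. Sum over the training epochs of the round using \eqref{eq:cand}, and then over the at most $J$ rounds. Finally, \eqref{eq:F} converts sums over training epochs into sums weighted by $\beta p_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:spec}}]
For a specialist with value $v$, put $s_t=v-u_t$ and $x=s_t(\mu_t-u_t)/3$. The factor in \eqref{eq:update} equals $\exp(x-s_t^2/6+s_t\epsilon_t/3)$. Since $|x|\le|s_t|/3\le1/3$, its mean is at most $e^{x-s_t^2/9}\le e^{x-x^2}\le1+x$. So the expected change in the total weight of the arm is at most
\[
\frac\beta3(\mu_t-u_t)\Big[g_t\sum\nolimits_1W(v-u_t)+\frac{w_t}K\sum\nolimits_2W(v-u_t)\Big].
\]
Either $g_t=0$ or $w_t=1$, and in both cases the bracket vanishes by \eqref{eq:forecast}. The total weight is thus a supermartingale, and it starts at no more than $2T^2$. With high probability, every weight satisfies $\log W\le\ell$ at all times.

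Summing over the updates of one specialist, we have
\[
6\log W=\sum\big(s_t^2+2s_t(\mu_t-v)+2s_t\epsilon_t\big).
\]
Here $2s_t(\mu_t-v)\ge-s_t^2/4-4(\mu_t-v)^2$. Also $\exp\sum(-s_t\epsilon_t/4-s_t^2/32)$ is a supermartingale, so with high probability $2\sum s_t\epsilon_t\ge-\sum s_t^2/4-\ell$ at all times. Hence $\sum s_t^2\le8\sum(\mu_t-v)^2+14\ell$.

An update occurs at $t\in C$ with probability $\beta a_t$. Applying \eqref{eq:F} to both sides gives the lemma for grid values $v$, with additive term $O(\ell/\beta)=O(\ell^3)$. Rounding $v$ to the grid adds $O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:sieve}}]
We may assume that $Q\ge2$ and that the classes are distinct. Write $D=D_Q$. Let $n_i=|C_i\cap[T]|$, which lies in $[T/(2q_i),2T/q_i]$, and let $\lambda_i=|A_i|/n_i$. Then $\sqrt{|A_i|}\le\sqrt{2QT}\,\sqrt{\lambda_i}/q_i$. Since $\sum_i1/q_i\le Q$, the indices with $\lambda_i\le Q^{-2}$ contribute at most $1$ to $\sum_i\sqrt{\lambda_i}/q_i$. By a dyadic decomposition of the other indices, it suffices to prove
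\begin{equation}\label{eq:goal}
\sum_{i:\lambda_i\ge\lambda}\frac1{q_i}\le cD^7\lambda^{-1/2}\qquad\text{for }0<\lambda\le1.
\end{equation}
Fix $\lambda$ and delete the indices with $\lambda_i<\lambda$. Whenever we delete indices, we leave the remaining sets $A_i$ unchanged.

\emph{Step 1: one power of each prime.} For each prime $p\le Q$, independently choose an exponent $e\ge1$ with probability $1/(e(e+1))$, and call $p^e$ an \emph{atom}. A given $q\le Q$ is a product of distinct atoms with probability at least $D^{-2}$. At the cost of a factor $D^2$ in \eqref{eq:goal}, we may fix the atoms and delete all moduli that are not of this form.

For a product $r$ of distinct atoms $\alpha$, let
\[
\chi_r(y)=\prod_{\alpha\mid r}\big(\alpha\one\{\alpha\mid y\}-1\big).
\]
This is the sum of the additive characters with frequencies $\sum_{\alpha\mid r}a_\alpha/\alpha$, where $0<a_\alpha<\alpha$. These frequencies are distinct modulo $1$, also across different $r$, and multiplication by an integer coprime to $r$ permutes them.

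The large sieve \citep{MV} states that, for a sequence supported on $n$ consecutive integers, the squared moduli of its exponential sums at $\gamma$-separated frequencies add up to at most $n+\gamma^{-1}$ times its squared norm. Fractions with denominators at most $\sqrt n$ are $1/n$-separated. We obtain the following fact, where $x$ has independent uniform residues modulo the atoms involved.
\begin{quote}
(LS) Let $A$ lie in a progression of $n$ terms. As $r\le\sqrt n$ ranges over the products coprime to its difference, the functions $x\mapsto\sum_{t\in A}\chi_r(x-t)$ are orthogonal, and their mean squares add up to at most $2n|A|$.
\end{quote}

\emph{Step 2: from the interval to a product space.} Put $Z=Q^7$ and define $\theta>0$ by $Z^\theta=256D^5\lambda^{-3}$. \emph{Keep} each atom $\alpha$ independently with probability $\alpha^{-\theta}$. A product $r$ is kept if all its atoms are, which has probability $r^{-\theta}$.

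Fix $i$ and condition on $q_i$ being kept. Let $x$ be uniform on $C_i$ modulo the product of all the atoms. Let $F$ be the union of the $C_j$ with $j<i$ and $q_j$ kept. We claim that, with probability at least $1/2$ over the kept atoms,
\begin{equation}\label{eq:transfer}
\PR_x(x\notin F)\ge\lambda/8.
\end{equation}
With $r$ ranging over the products coprime to $q_i$, including $r=1$, define
\[
h(x)=\frac1{n_i}\sum_{r\le Z\text{ kept}}\ \sum_{t\in A_i}\chi_r(x-t).
\]
Then $\E_xh=\lambda_i$. Since $n_i\ge Z^2$, (LS) gives $\E_xh^2\le2\lambda_i$. We show that $h$ is small on $F$.

Take $j<i$ with $C_j\cap C_i\ne\emptyset$. Inside $C_i$, the class $C_j$ is given by a congruence $x\equiv a\pmod{q'}$, where $q'=q'_j=q_j/\gcd(q_i,q_j)$ is coprime to $q_i$. Write each index in $h$ as $sr$, with $s\mid q'$ and $r$ coprime to $q'$. For $x\in C_j$ and $t\in A_i$ we have
\[
\sum_{s\mid q'}\chi_s(x-t)=q'\one\{t\equiv a\bmod q'\}=0.
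\]
So if $q'$ is kept, all terms with $r\le Z/q'$ cancel on $C_j$. In the other terms we expand $\chi_s(a-t)$. This writes $h$ on $C_j$ as a signed sum, over the at most $D^2$ pairs $s'\mid s\mid q'$, of the functions
\[
\frac{s'}{n_i}\sum_{\substack{Z/q'<r\le Z/s\\ r\text{ kept}}}\ \sum_{\substack{t\in A_i\\ t\equiv a\bmod s'}}\chi_r(x-t).
\]
Each of these is independent of $x$ modulo $q'$. By (LS) with $n=\lceil n_i/s'\rceil$, its mean square would be at most $8$ if all $r$ were kept. Each $r$ is kept with probability at most $(Z/q')^{-\theta}$, independently of whether $q'$ is kept. Therefore
\[
\E\big[\one\{q'\text{ kept}\}\,\E_x(h^2\one_{C_j})\big]\le q'^{-\theta}\cdot\frac1{q'}\cdot8D^4(Z/q')^{-\theta}=\frac{8D^4Z^{-\theta}}{q'}.
\]

To sum over $j$, group the indices by $\gamma=\gcd(q_i,q_j)$. The sets $A_j$ in a group are disjoint, lie in one class modulo $\gamma$, and have size at least $\lambda T/(2q_j)$. So each group has $\sum\gamma/q_j\le4/\lambda$, and in total $\sum_j1/q'_j\le4D/\lambda$. It follows that
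\[
\E\,\E_x(h^2\one_F)\le32D^5Z^{-\theta}/\lambda=\lambda^2/8.
\]
With probability at least $1/2$ we thus have $\E_x(h^2\one_F)\le\lambda^2/4$, and hence $|\E_x(h\one_F)|\le\lambda_i/2$. On this event
\[
\lambda_i/2\le\E_x(h\one_{F^c})\le\sqrt{2\lambda_i\PR_x(x\notin F)},
\]
which proves \eqref{eq:transfer}.

\emph{Step 3: a random restriction.} Give each atom one of $14$ colors, independently and uniformly. \emph{Select} $j$ if $q_j$ is kept and all its atoms have color $1$. A modulus has at most $\log_2D$ atoms, so $i$ is selected with probability at least $Q^{-\theta}D^{-4}$.

Condition on $i$ being selected, and on a set of kept atoms that satisfies \eqref{eq:transfer}. For a color $e$, let $\mathcal E_e$ be the event that $x\in C_i$ avoids each earlier $C_j$ that meets $C_i$ and whose $q_j'$ is kept and entirely of color $e$. These $14$ events depend on disjoint sets of residues of $x$, and each contains $\{x\notin F\}$. Hence $\prod_e\PR_x(\mathcal E_e)\ge\lambda/8$. By the arithmetic--geometric mean inequality and symmetry, $\PR_x(\mathcal E_1)$ has expectation at least $(\lambda/8)^{1/14}$.

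On $\mathcal E_1$, the first selected class that contains $x$ is $C_i$. Every integer has at most one first selected class, so summing densities gives
\[
1\ge\sum_i\frac1{q_i}\cdot Q^{-\theta}D^{-4}\cdot\frac12\Big(\frac\lambda8\Big)^{1/14}.
\]
Since $Q^\theta=(256D^5)^{1/7}\lambda^{-3/7}$, we get $\sum_i1/q_i\le cD^5\lambda^{-1/2}$. With Step 1 this proves \eqref{eq:goal}.
\end{proof}

Assumption~\ref{a:period} gives $T\ge2Q^{15}$ at every level, so Lemma~\ref{l:sieve} applies in the next two proofs.

\begin{proof}[\textbf{Proof of Lemma~\ref{l:cost}}]
Epochs without a boost contribute at most $\eta T=b\sqrt{TK}$. A boosted epoch contributes at most $m_t-u_t$, and those with $m_t-u_t\le1/T$ contribute at most $1$ in total. Split the other boosted epochs into $O(\log T)$ sets $S$, on each of which $4\Delta<m_t-u_t\le8\Delta$ for some $\Delta\le1$. Every $t\in S$ has an open pair $(C_t,v_t)$ with $t\in C_t$ and $v_t>u_t+2\Delta$.

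Cut the real line into cells of length $\Delta$, and mark each cell independently with probability $1/2$. Let $S'$ consist of the $t\in S$ for which the cell of $u_t$ is marked, while the cell of $v_t$ and its two neighbors are not. These four cells are distinct, so some marking has $|S'|\ge|S|/16$. For $s,t\in S'$ we have $w_s=1$ and $|u_s-v_t|\ge\Delta$. Since $(C_t,v_t)$ is open at $t$,
\[
|S'\cap C_t\cap[t]|\le n:=2K\ell^4/\Delta^2.
\]

Let $t_1$ be the latest element of $S'$, let $t_2$ be the latest outside $C_{t_1}$, and so on. Apply Lemma~\ref{l:sieve} to the list $C_{t_1},C_{t_2},\dots$. The elements of $S'\cap A_i$ are at most $t_i$, so
\[
|S'|\le\sum_i\min\{n,|A_i|\}\le\sqrt n\sum_i\sqrt{|A_i|}\lesssim\Lambda\sqrt{KQT}/\Delta.
\]
Thus $S$ contributes at most $8\Delta|S|\lesssim\Lambda b\sqrt{TK}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:under}}]
All sums are over $t\le\tau$. We repeatedly use $x-y\le x_+^2/(4y)$ for $y>0$, and $w_t\ge\eta/(\eta+m_t-U_t)$. For any arm these give
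\begin{equation}\label{eq:igw}
\mu_t-m_t-\eta\le\frac{w_t(\mu_t-U_t)_+^2}{4\eta}.
\end{equation}
Since $U_t\ge z_t$ and $w_t\le Kp_t$, Lemma~\ref{l:opt} yields $\sum_t(\mu_t-m_t-\eta)_+\lesssim K\sqrt{T_k}/\eta$. We use this bound for the arms with $e_k(\tau)>K\sqrt{T_k}$.

For any other arm, take $f$ attaining $e_k(\tau)$. For each class $C$ modulo the period of $f$, let $v$ be the value of $f$ on $C$, and put $e_C=\sum_{t\in C}w_t(\mu_t-v)^2$. Lemma~\ref{l:spec} gives
\[
\sum_{t\in C}w_t(u_t-v)^2\le32e_C+K\ell^4/2.
\]
If $64e_C>K\ell^4$, then $\sum_{t\in C}w_t(\mu_t-u_t)^2\le130e_C$. In that case \eqref{eq:igw} gives $\sum_{t\in C}(\mu_t-m_t-\eta)_+\le33e_C/\eta$.

Otherwise call $(C,v)$ \emph{good}. A good pair is open through epoch $\tau$. At each $t\in C$ with $v>m_t$ the arm is therefore boosted, so
\begin{equation}\label{eq:good}
\sum_{t\in C}(v-m_t)_+^2\le\sum_{t\in C}w_t(u_t-v)^2\le K\ell^4.
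\end{equation}
We claim that every $t\in C$ also satisfies
\[
\mu_t-m_t-\eta\le(v-m_t)_++w_t(\mu_t-v)^2/\eta.
\]
If the arm is boosted, this follows from $w_t=1$ and $\mu_t-v-\eta\le(\mu_t-v)^2/(4\eta)$. If it is not, then $m_t-v>(m_t-u_t)/2\ge(m_t-U_t)/2$, and we take $x=\mu_t-v$ and $y=\eta+m_t-v$.

Combining the cases over all arms, we obtain
\[
\sum_t(\mu_t^*-m_t)_+\lesssim\eta T+\sum_t\max_{(C,v)\text{ good},\ t\in C}(v-m_t)_++\frac1\eta\sum_k\min\{e_k(\tau),K\sqrt{T_k}\},
\]
where an empty maximum is zero. List the good pairs of all arms in decreasing order of value. With $A_i$ as in Lemma~\ref{l:sieve}, the middle sum equals $\sum_i\sum_{t\in A_i}(v_i-m_t)_+$. By \eqref{eq:good} it is at most $\sum_i\sqrt{|A_i|K\ell^4}\lesssim\Lambda b\sqrt{TK}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:scout}}]
The case $b=K$ is trivial. Let $b<K$, and suppose that there is no alarm at $\tau$. On the event of Lemma~\ref{l:test}, every arm with $\sigma(k)\le K/b$ has $e_k(\tau)\le L\sigma(k)\sqrt{T_k}$, for a deterministic $L$ with $1\le L\lesssim1$. Indeed, $e_k(\tau)=0$ if $T_k\le Q$, and otherwise the passing period is below $T_k$. So the numbers
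\[
x_k=\min\Big\{\frac{e_k(\tau)}{L\sqrt{T_k}},\frac Kb\Big\}
\]
satisfy $\sigma(k)\ge x_k$ for all $k$.

For fixed $\tau$, the $x_k$ are independent of $\sigma$. Reveal the ranks in decreasing order of $x_k$. If all the ranks so far satisfy their constraints, then all the ranks below the current $x_k$ are still free. Therefore
\[
\PR\big(\sigma(k)\ge x_k\text{ for all }k\mid x\big)\le\prod_k\Big(1-\frac{(x_k-1)_+}K\Big)\le\exp\Big(1-\frac1K\sum_kx_k\Big).
\]
With high probability, then, $\sum_kx_k\le K\ell$ at every epoch without an alarm. The numbers $y_k=bx_k/K$ lie in $[0,1]$ and sum to at most $b\ell$. They also satisfy $\min\{e_k(\tau),K\sqrt{T_k}\}\le LKy_k\sqrt{T_k}$. The lemma follows from $\sum_ky_k\sqrt{T_k}\le\ell\sum_{i\le b}\sqrt{T_{(i)}}$.
\end{proof}

\subsection{Proofs in Section~\ref{s:lower}}
\begin{proof}[\textbf{Proof of Theorem~\ref{t:known}}]
Relabel so that arm $1$ has the smallest period, and give it mean $1/2$. Put $\Delta=\frac13\sqrt{d/T}$ and $n=T/(16d)$. There are at least $d/2$ pairs $(k,C)$ with $k\ge2$ and $C$ a class modulo $T_k$. Independently make each pair \emph{high}, with mean $1/2+\Delta$, with probability $T_k/(2d)$. Otherwise make it \emph{low}, with mean $1/2-\Delta$.

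For a pair, let $N$ count its pulls, and let $G$ count the epochs of $C$ at which no other arm is high. The regret is at least $\Delta\sum_{\rm low}N$, and also at least $\Delta\sum_{\rm high}(G-N)_+$.

Write $n_C=|C\cap[T]|$, so that $n_C\ge T/(2T_k)\ge8n$. The variable $G\le n_C$ is independent of the state of the pair, and $\E G\ge n_C/2$. Hence $\PR(G\ge n_C/4)\ge1/3$. The event $\{N>n\}$ depends on the rewards of the pair only through the first $\lfloor n\rfloor$. By Pinsker's inequality, its probabilities in the two states differ by at most $\Delta\sqrt n=1/12$.

If $\PR(N>n\mid\text{low})\ge1/12$, the pair contributes at least $n/24$ to the expectation of the first sum. Otherwise it contributes at least $\frac{T_k}{2d}\cdot\frac16\cdot\frac{n_C}8\ge\frac T{192d}$ to that of the second. The average regret is therefore at least $c\Delta T$.

The expected regret is continuous in the means. An arbitrarily small perturbation makes the minimum periods exactly $T_1,\dots,T_K$.
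\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:hide}}]
Stop the experiment at the $n$th pull of arm $k$, or at epoch $T$. Let $\PR_0$ be its law when $k$ is plain, and $\PR_p$ its law when $k$ is seasonal with prime $p$. Let $\mathcal P$ be the set of primes in $(P/2,P]$. Chebyshev's estimates give $|\mathcal P|\ge cP/\ell$. We first prove
\begin{equation}\label{eq:KL}
\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\mathrm{KL}(\PR_0\|\PR_p)=O(1/\ell).
\end{equation}
The implied constants in this proof do not depend on $c_0$. Put $M=\lfloor1/(\ell\delta^2)\rfloor$. By \eqref{eq:cond}, $M\ge1/(2\ell\delta^2)$, and $x:=n/M$ satisfies $x\le2j\sqrt P/\ell^4\le P/8$.

\emph{Step 1: one prime.} Let $N_C$ count the pulls of $k$ in a class $C$ modulo $p$. Let $X_i$ be the sum of the first $i$ rewards there, each centered at $1/2-\Delta$. Under $\PR_0$ we may draw these rewards in advance, as an independent standard Gaussian sequence for each class. The likelihood ratio is $\prod_CL_{C,N_C}$, where
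\[
L_{C,i}=e^{-\delta\rho X_i-\delta^2\rho^2i/2}(1-\rho+\rho Z_i),\qquad Z_i=e^{\delta X_i-\delta^2(1-2\rho)i/2}.
\]
Outside an event of probability $T^{-6}$, we have $|X_i|\le\sqrt{\ell i}$ for all classes and all $i\le T$. In that case $Z_i\le e^2$ and $|Z_i-1|\le c\delta\sqrt{\ell i}$ for $i\le\min\{M,T\}$.

Consider pull $i+1\le M$ in $C$. The posterior probability that $\zeta_C=1$ is $\rho Z_i/(1-\rho+\rho Z_i)$, which is within $\rho|Z_i-1|$ of $\rho$. Let $\E'$ denote posterior expectation, and let $s=\delta(\zeta_C-\rho)$. A centered reward $y$ multiplies the likelihood ratio by $V(y)=\E'e^{sy-s^2/2}$. Since $|s|\le1$,
\[
V\ge e^{-|y|-1/2},\qquad|V-1|\le|y|\,|\E's|+c(1+y^2)e^{|y|}\,\E's^2.
\]
Also $-\log V\le(1-V)+(1-V)^2/V$, and $V$ has mean $1$ under $\PR_0$. So the conditional mean of $-\log V$ is at most $c[(\E's)^2+(\E's^2)^2]$. This is always $O(1)$, and it is $O(\rho^2\delta^4\ell(i+1))$ outside the exceptional event. Hence the first $M$ pulls in the classes contribute $O(\rho^2\delta^4\ell\,\E_0\sum_CN_C^2+T^{-2})$ to the divergence.

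If $N_C>M$, then
\[
\log\frac{L_{C,M}}{L_{C,N_C}}\le\delta\rho(X_{N_C}-X_M)+\frac{\delta^2\rho^2}2(N_C-M)+2\rho Z_M.
\]
The first term contributes zero, by optional stopping. The second is at most $\rho^2\delta^4\ell N_C^2$. For the third, $\E_0Z_M^2\le e^2$ and the Cauchy--Schwarz inequality give $\E_0[Z_M\one\{N_C>M\}]\le e^2\PR_0(N_C>M)+eT^{-3}$. Altogether,
\begin{equation}\label{eq:oneprime}
\mathrm{KL}(\PR_0\|\PR_p)\le c\,\E_0\Big[\rho^2\delta^4\ell\sum_{C\bmod p}N_C^2+\rho\,\#\{C\bmod p:N_C>M\}\Big]+cT^{-2}.
\end{equation}

\emph{Step 2: averaging over primes.} Let $S$ be the set of epochs at which $k$ is pulled, so that $|S|\le n$. A nonzero difference of two epochs has at most $\ell$ prime factors. Thus
\begin{equation}\label{eq:pairs}
\frac1{|\mathcal P|}\sum_p\sum_{C\bmod p}N_C^2\le n+\frac{\ell n^2}{|\mathcal P|}=O(\ell^2n^2/P),
\end{equation}
and the first term of \eqref{eq:oneprime} averages to $O(\ell^{-7})$.

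Let $\mathcal H$ be the family of classes with $N_C>M$, over all $p\in\mathcal P$, and let $h=|\mathcal H|$. It remains to show that $\rho h/|\mathcal P|=O(1/\ell)$. If $j=1$, then \eqref{eq:pairs} gives $h/|\mathcal P|=O(\ell^2x^2/P)=O(\ell^{-6})$.

Otherwise let $r$ be the least even integer with $P^r\ge(T/n)^4$. By \eqref{eq:cond}, $P^r\le P^2(T/n)^4\le n$, and so $r\le\ell$. Let $p_C$ be the modulus of $C$, and put
\[
\psi(t)=\sum_{C\in\mathcal H}\big(\one_C(t)-1/p_C\big).
\]
Then $\sum_{t\in S}\psi(t)\ge h(M-2n/P)\ge3hM/4$.

For $t$ uniform modulo $\prod_{p\in\mathcal P}p$, the variable $\psi(t)$ is a sum of independent centered terms, one for each prime. They are bounded by $1$ and have total variance at most $2h/P$. By Bernstein's inequality, the $L^r$ norm of $\psi$ is at most $cr(1+\sqrt{h/P})$. Expanding $\psi^r$ gives $(2h)^r$ indicators of classes or of empty sets, with coefficients of modulus at most $1$. The number of elements of $[T]$ in a class is within $1$ of $T$ times its density. Hence
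\[
\sum_{t\le T}\psi(t)^r\le T\big[cr(1+\sqrt{h/P})\big]^r+(2h)^r.
\]
We apply H\"older's inequality on $S$, using $(T/n)^{1/r}\le P^{1/4}$ and $n^{-1/r}\le1/P$, and obtain
\[
\tfrac34hM\le c\,n\ell P^{1/4}\big(1+\sqrt{h/P}\big)+2hn/P.
\]
The last term is at most $hM/4$. Solving for $h$ gives
\[
h=O(\ell xP^{1/4}+\ell^2x^2P^{-1/2})=O(\ell^2x\sqrt P)=O(jP/\ell^2).
\]
So $\rho h/|\mathcal P|=O(1/\ell)$, which proves \eqref{eq:KL}.

\emph{Step 3: the lost reward.} By \eqref{eq:KL}, convexity, and the inequalities of Markov and Pinsker,
\[
\PR_1(N_k\ge n)\le1/1000+O(\ell^{-1/2})\le1/500.
\]
On the other hand, $\E_1G_k\ge T\rho(1-j\rho)=T\rho/2$. The variable $G_k$ is at most the number of epochs at which arm $k$ has $\zeta_C=1$. Given $p$, that number has second moment at most $(T\rho)^2+\rho p(2T/p)^2\le17(T\rho)^2$, because $\rho p\ge1/4$. The Paley--Zygmund inequality gives $\PR_1(G_k\ge T\rho/4)\ge1/272$. Since $n\le T\rho/8$, we have $G_k-N_k\ge T\rho/8$ with probability at least $1/272-1/500$.
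\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:unknown}}]
(i) Take $n=\lfloor T/(16K)\rfloor$. Condition \eqref{eq:cond} holds, because either $K=2$ and $j=1$, or $K\ge3$ and $T\ge2K^{30}\ge2^{25}K^9$.

From arms $2,\dots,K$, form $j$ disjoint groups of size $\lfloor(K-1)/j\rfloor$. They contain $K'\ge K/4$ arms in total. Independently in each group, with probability $1/2$ make one uniformly chosen arm seasonal. All other arms except arm $1$ are plain. For a grouped arm $k$, let $\E_0$ condition on its group having no seasonal arm, and let $\E_1$ condition on $k$ being seasonal. This is the setting of Lemma~\ref{l:hide}.

Suppose that at least $K'/2$ arms have $\E_0N_k>n/1000$. The first bound in \eqref{eq:two} then gives average regret at least $\Delta K'n/4000\ge c\Delta T$. Otherwise Lemma~\ref{l:hide} applies to at least $K'/2$ arms, each of which is seasonal with probability $j/(2K')$. The second bound in \eqref{eq:two} then gives $c\Delta T$. Finally, $\Delta T\ge(TKj\sqrt P/\ell^5)^{1/2}$.

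(ii) Take $j=1$ and $n=\lceil10^8\ell^5b^2T/(K\sqrt P)\rceil$, so that $n\ge P$. If $n>T/16$, then $b^2\gtrsim K$, and the claim follows from Theorem~\ref{t:known} with periods $(P,1,\dots,1)$.

Otherwise \eqref{eq:cond} holds, and $\Delta n\ge2500\,b\sqrt{T/K}$. When arms $2,\dots,K$ are all plain, the regret is at most $b\sqrt{TK}$. So one of them has
\[
\E_0N_k\le\frac{b\sqrt{TK}}{(K-1)\Delta}\le\frac n{1000}.
\]
Make this arm seasonal. By Lemma~\ref{l:hide} and \eqref{eq:two}, the average regret is at least $c\Delta T\gtrsim\sqrt{TKP}/b$.
\end{proof}

\end{document}
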